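# Deterministic polynomial-time reliability evaluation for multi-agent integrated energy systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss-of-load probability (LOLP) of a multi-agent integrated energy system is the probability that its energy coordination problem is infeasible. This paper studies when the LOLP can be computed to a prescribed relative error in polynomial time. The number of energy carriers is fixed. Devices and lines independently take finitely many states, each with an explicitly given polytope as its operating region, and lines are lossless.

A deterministic fully polynomial-time approximation scheme is obtained in two settings. In the first, at most one carrier is subject to line limits and the network has bounded treewidth. In the second, the network is radial and only two carriers are exchanged between agents, as with electricity, gas and locally balanced heat. No lower bound on the LOLP is assumed.

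In contrast, with two line-limited carriers it is NP-hard to decide whether the LOLP is positive on a ring, and also on a path once a third carrier is exchanged. For every fixed number of carriers and bounded treewidth, the distribution of the total imbalance can still be approximated up to a tolerance, in time polynomial in the ratio of system capacity to tolerance.

## 1 INTRODUCTION

A multi-agent integrated energy system (MA-IES) couples electricity, gas and heat through conversion devices owned by different stakeholders. Kou et al. [1] formulate the coordination of such a system as a convex program and solve it by a distributed first-order method. They present this program as the basis for planning and reliability evaluation, and leave transmission limits as an open challenge.

However, solving the program settles only one system state. Reliability evaluation [2, 3] asks for the probability of infeasibility over exponentially many combinations of outages, loads and renewable outputs. Exact evaluation is #P-hard even for one carrier without a network [4], and plain Monte Carlo simulation needs on the order of $1/\mathrm{LOLP}$ samples. The natural goal is a fully polynomial-time approximation scheme (FPTAS): a deterministic algorithm with relative error $\varepsilon$ whose running time is polynomial in the input size and $1/\varepsilon$.

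For one carrier without line limits, the problem concerns the tail of a sum of independent numbers. Capacity outage tables [3] solve it in pseudo-polynomial time. An FPTAS follows from deterministic knapsack counting [5] and its extension by Li and Shi [6]. Ref. [5] also counts the solutions of a fixed number of simultaneous knapsack constraints. With several carriers and line limits, loss of load is instead a union of possibly exponentially many threshold events.

Several randomized methods address unions of rare events. The estimators in [7, 8] work from an explicit list of the events. Karger [9] and Zheng [10] approximate the disconnection probability of graphs and hypergraphs, which involves neither capacities nor conversion. Ref. [11] approximately counts the inputs accepted by a tree automaton with explicitly listed states. To the author's knowledge, no polynomial-time relative-error guarantee, deterministic or randomized, has been given for multi-carrier systems with line limits.

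For the model of Section 2, with a fixed number of carriers, this paper makes three contributions.

1. An FPTAS for the LOLP is given in the two tractable settings of Table 1. They include the polyhedral model of [1], and that model with electricity and gas line limits on a radial network. In the first setting, the expected energy not supplied and the tail of a piecewise-linear dispatch cost are approximated as well.

2. The three hard settings of Table 1 are established. In particular, the assumption in [1] that heat is not transported marks the exact boundary of tractability on radial networks with general polyhedral devices, unless P = NP.

3. For any fixed number of carriers on bounded treewidth, the distribution of the total imbalance is approximated up to a tolerance $\delta$, in time polynomial in capacity divided by $\delta$. This extends to convex regions for which polyhedral approximations are available.

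**TABLE 1** Complexity of the LOLP. The tractable rows allow any fixed number of local carriers.

| Line-limited carriers | Pooled carriers | Network | Result |
|---|---|---|---|
| at most 1 | any fixed number | bounded treewidth | FPTAS |
| 2 | 0 | tree | FPTAS |
| 2 (or 3) | 1 (or 0) | path | positivity is NP-hard |
| 2 | 0 | ring | positivity is NP-hard |
| 1 | 0 | arbitrary | NP-hard within any constant factor |

Section 2 sets up the model. Section 3 develops the algorithm and credits its ingredients. Section 4 proves the results above, and Section 5 concludes.

**Notation.** Sums of sets are Minkowski sums. The support function of a polytope $K$ is $h_K(y)=\max_{x\in K}\langle y,x\rangle$. For a set $I$ of coordinates, $\mathbb R^I$ is the subspace of vectors that vanish outside $I$. A $D$-*polytope* is a possibly empty polytope whose edges are all parallel to vectors of $D$. A segment counts as its own edge.

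## 2 MA-IES STRUCTURE AND RELIABILITY MODELING

### 2.1 Basic structure of MA-IES

The agents are the vertices of a graph whose edges are transmission lines. There are $m$ carriers, of three kinds.

- A *local* carrier must be balanced within each agent.
- A *pooled* carrier is exchanged freely and has one system-wide balance.
- A *line-limited* carrier is exchanged only through the lines.

Each balance equation is called a *bus*. A pooled carrier has one bus, and every other carrier has one bus per agent. In [1], heat is local, while electricity and gas are pooled.

Devices and lines are both called *components* and are numbered $1,\dots,N$. A device *touches* the buses of its agent and the pooled buses. A line touches the line-limited buses of its two ends.

### 2.2 Reliability model of MA-IES

Component $j$ has a random state $\omega_j$, drawn from an explicit finite list with positive rational probabilities. Different components are independent. In each state, the net injections of the component into the buses it touches must satisfy

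$$x_j\in X_j(\omega_j),\tag{1}$$

where $X_j(\omega_j)$ is a nonempty polytope given by its rational vertices.

For example, a load is a point, an electric boiler is a segment, and a combined heat and power unit is the convex hull of its extreme operating points. A failed unit is $\{0\}$. Disposal of surplus is a device with nonpositive injections. For a line, $X_j=\{(-f,f):f\in F\}$, where $F$ is a state-dependent polytope of admissible flows, such as a box.

A state $\omega=(\omega_1,\dots,\omega_N)$ is *adequate* if the injections (1) can be chosen to balance every bus. Extending each $x_j$ by zeros gives

$$\mathrm{LOLP}=\Pr\Big[\,0\notin\sum_{j=1}^N X_j(\omega_j)\Big].\tag{2}$$

**Remark 1.** The lines follow a transportation model. Losses, voltage angles, gas pressures and 0–1 commitment decisions are not represented. All numbers are encoded in binary, so the LOLP may be exponentially small.

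### 2.3 Reformulation of the reliability model

Let $A$ be a set of components. An *interface* for $A$ is a nonempty set $I$ of buses that contains every bus touched both by $A$ and by its complement. Define

$$K_A=\Big(\sum_{j\in A}X_j\Big)\cap\mathbb R^I,\qquad L_A=\Big(-\sum_{j\notin A}X_j\Big)\cap\mathbb R^I .$$

Suppose that the total injections from $A$ and from its complement cancel. At a bus outside $I$, one of them is zero, so both are. Therefore

$$\omega\text{ is inadequate}\iff K_A(\omega)\cap L_A(\omega)=\varnothing.\tag{3}$$

Here $K_A$ depends only on the states in $A$, and $L_A$ only on the other states. Emptiness of $K_A$ and its support values are computed by linear programming.

## 3 DETERMINISTIC ALGORITHM FOR THE LOLP

The algorithm replaces the exponentially many states of a subsystem by a short weighted list of those states. The list is chosen so that the failure probability is nearly unchanged, whatever state the rest of the system takes.

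### 3.1 Preliminaries and assumption

**Assumption 1.** A rooted binary tree is given whose leaves are the components. Each internal node, identified with its set $A$ of leaves, comes with

(a) an interface $I_A$ of at most $k$ buses;

(b) a finite set $D_A\subset\mathbb Q^{I_A}$ such that $K_A(\omega)$ and $L_A(\omega)$ are $D_A$-polytopes for every $\omega$.

Section 4 constructs these data for the tractable systems.

Let $D\subset\mathbb Q^k$ be a finite set of nonzero vectors, enlarged to contain the coordinate vectors. The hyperplanes $d^\perp$, $d\in D$, divide $\mathbb R^k$ into pointed cones. Choose a rational vector $\nu$ in the relative interior of each nonzero cone. Let $\Delta$ be the simplicial complex on these vectors whose simplices correspond to chains of cones under inclusion. This is the barycentric subdivision: the cones spanned by its simplices triangulate $\mathbb R^k$, and each simplex has at most $k$ vertices.

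Write $|\Delta|$ for the number of nonempty simplices. For fixed $k$, the complex has polynomial size and can be constructed in polynomial time [12].

The support function of a nonempty $D$-polytope is linear on each of these cones. Indeed, a vector in an open chamber of the arrangement is orthogonal to no edge, so it has a unique maximizing vertex. This vertex is locally constant, hence constant on the chamber, and continuity gives linearity on the closure.

**Lemma 1.** *For nonempty $D$-polytopes $K$ and $L$,*

$$\mathbf 1\{K\cap L=\varnothing\}=\sum_{\varnothing\ne\sigma\in\Delta}(-1)^{|\sigma|-1}\prod_{\nu\in\sigma}\mathbf 1\{h_K(\nu)<-h_{-L}(\nu)\}.\tag{4}$$

**Proof.** Put $\varphi=h_K+h_{-L}$. This function is convex, and linear on each cone of $\Delta$. By strict separation, $K\cap L=\varnothing$ exactly when $U=\{y:\varphi(y)<0\}$ is nonempty.

The right side of (4) is the Euler characteristic of the subcomplex $\Delta^-$ induced on the vertices with $\varphi(\nu)<0$. If $U$ is empty, so is $\Delta^-$.

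Otherwise, expand each $y\in U$ in the vertices of its simplicial cone. Write $y=y^-+y^+$, where $y^-$ collects the vertices of $\Delta^-$. Both parts depend continuously on $y$, and $y^-\neq0$. For $0\le t\le1$,

$$\varphi\big(y^-+(1-t)y^+\big)=\varphi(y^-)+(1-t)\varphi(y^+)\le\varphi(y)<0 .$$

Thus $U$ deformation retracts onto the cone over $\Delta^-$ with the origin removed, which is homotopy equivalent to $\Delta^-$. Since $U$ is convex, $\Delta^-$ is contractible and has Euler characteristic one. ∎

Each term of (4) involves at most $k$ support values of $K$. This permits the following compression.

**Lemma 2.** *Fix $k$. Let $\mu$ assign rational weights to a finite set $W$, each at least $2^{-2B}$, with total at most one. For $\omega\in W$, let $K(\omega)$ be a $D$-polytope whose emptiness and support values at the vertices of $\Delta$ are known. Let $\eta\in(0,1)$ be rational.*

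*In time polynomial in the size of these data, $B$ and $1/\eta$, one can find weights $\mu'\ge0$ on $W$ that have the same total and at most*

$$R=2+|\Delta|\big(3+4kB|\Delta|/\eta\big)^k\tag{5}$$

*nonzero entries, such that every $D$-polytope $L$ satisfies*

$$\big|\mu'(K\cap L=\varnothing)-\mu(K\cap L=\varnothing)\big|\le\eta\,\mu(K\cap L=\varnothing).\tag{6}$$

**Proof.** Put $\theta=\eta/(k|\Delta|)$.

**Step 1: Select threshold sets.** For a vertex $\nu$, the sets

$$S_\nu(t)=\{\omega:K(\omega)\ne\varnothing,\ h_{K(\omega)}(\nu)<t\},\qquad t\in\mathbb R,$$

form a finite chain. Scan its nonempty members in increasing order. Start a new group whenever the mass exceeds $1+\theta$ times the first mass in the current group. There are at most $1+2B/\log_2(1+\theta)\le1+2B/\theta$ groups.

*Keep* the empty set and the first and last member of each group. At most $3+4B/\theta$ sets are kept. Every member $S$ of the chain lies between kept sets $S^-$ and $S^+$ with

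$$S^-\subseteq S\subseteq S^+,\qquad\mu(S^+\setminus S^-)\le\theta\mu(S).\tag{7}$$

**Step 2: Match finitely many masses.** Require $\mu'$ to agree with $\mu$ on the following sets:

- $W$ and $\{\omega:K(\omega)=\varnothing\}$;
- every intersection $\bigcap_{\nu\in\sigma}S_\nu$, where $\sigma$ is a nonempty simplex and each $S_\nu$ is a kept set for $\nu$.

These are at most $R$ linear equations, and $\mu$ is a nonnegative solution. A basic nonnegative solution has at most $R$ nonzero entries and can be found in polynomial time [13].

**Step 3: Bound the error.** If $L$ is empty, (6) follows from equality of the totals. Otherwise, put $E=\{\omega:K(\omega)\cap L=\varnothing\}$ and $S_\nu=S_\nu(-h_{-L}(\nu))$. Each $S_\nu$ is contained in $E$. Lemma 1 gives

$$\mu(E)=\mu(K=\varnothing)+\sum_{\varnothing\neq\sigma\in\Delta}(-1)^{|\sigma|-1}\mu\Big(\bigcap_{\nu\in\sigma}S_\nu\Big),$$

and the same identity holds for $\mu'$.

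By Step 2, both $\mu(\bigcap S_\nu)$ and $\mu'(\bigcap S_\nu)$ lie between $\mu(\bigcap S_\nu^-)$ and $\mu(\bigcap S_\nu^+)$. By (7), this interval has length at most

$$\sum_{\nu\in\sigma}\mu(S_\nu^+\setminus S_\nu^-)\le k\theta\mu(E).$$

Summing over the $|\Delta|$ simplices proves (6). ∎

### 3.2 State compression algorithm

Let $p_0$ be the product, over all components, of the smallest state probability. Every event has probability zero or at least $p_0$.

Put $\eta=\varepsilon/(2N)$. Let $\bar R(B)$ be an upper bound on (5) at all nodes and on the number of states of each component. Choose the least positive integer $B$ with

$$2N\bar R(B)\,2^{-B}\le\varepsilon p_0/2.\tag{8}$$

Since $\bar R$ grows polynomially in $B$, and $\log(1/p_0)$ is at most the input size, $B$ is polynomially bounded.

> **Algorithm 1** State compression
>
> 1: At each leaf, list the states of the component with their probabilities. Round the weights down to multiples of $2^{-B}$ and delete zero entries.
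>
> 2: At each internal node $A$, from the leaves upward, form all pairs of entries from the two child lists and multiply their weights. Apply Lemma 2 to $K_A$ and $D_A$. Round the new weights down to multiples of $2^{-B}$ and delete zero entries.
>
> 3: Test every state in the root list $\lambda$ by linear programming. Return the total weight $\hat p$ of the inadequate ones.

**Theorem 1.** *Fix $k$, and suppose that Assumption 1 holds. For rational $\varepsilon\in(0,1)$, Algorithm 1 runs in time polynomial in $1/\varepsilon$ and the input size, including the sets $D_A$. Its output satisfies*

$$(1-\varepsilon)\,\mathrm{LOLP}\le\hat p\le(1+\varepsilon)\,\mathrm{LOLP}.$$

**Proof.**

**Step 1: Running time.** Each stored list has at most $\bar R$ entries, with $B$-bit weights. A product list has at most $\bar R^2$ entries, each of weight at least $2^{-2B}$. Every entry is an actual assignment of states, so its linear programs have polynomial size. Hence each node takes polynomial time.

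**Step 2: Effect of one operation.** At any stage, consider the product of the lists at the maximal processed nodes and the true distributions of the unprocessed leaves. This is a measure on full system states, and each factor has total mass at most one. Let $g$ be its mass on inadequate states. Initially $g=\mathrm{LOLP}$, and finally $g=\hat p$.

Forming a product list does not change this measure. When the list at $A$ is compressed, fix all states outside $A$. Then $L_A$ is a fixed $D_A$-polytope, so (3) and (6) apply. Integrating over the outside states shows that $g$ is multiplied by a factor in $[1-\eta,1+\eta]$. A rounding operation does not increase $g$, and decreases it by at most $\bar R2^{-B}$.

**Step 3: Total error.** There are fewer than $N$ compressions and fewer than $2N$ roundings. By (8),

$$(1-\varepsilon/2)\,\mathrm{LOLP}-\varepsilon p_0/2\le\hat p\le e^{\varepsilon/2}\,\mathrm{LOLP}\le(1+\varepsilon)\,\mathrm{LOLP}.$$

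If $\mathrm{LOLP}=0$, this gives $\hat p=0$. Otherwise $\mathrm{LOLP}\ge p_0$, and the lower bound follows. ∎

### 3.3 Advantages and origins of the algorithm

Unlike an outage table, Algorithm 1 does not discretize capacities. Unlike simulation, it has no probability of error, and its running time depends on the rarity of failures only through the input length. It never lists the cuts of the network. Its polynomial bounds have high degree, however, and no claim of practical speed is made.

Each ingredient has precedents.

- Lemma 1 is a form of the Brianchon–Gram relation and of the short inclusion–exclusion identities of Naiman and Wynn [14].
- Arrangements built from edge directions appear in [15, 16].
- Thresholds at geometrically spaced probabilities are used in [5, 6].
- Reducing a measure while matching finitely many moments is Carathéodory recombination [17].
- Reducing lists by linear algebra along a decomposition parallels the rank-based method of [18].

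The new step is Lemma 2, which combines these ideas to preserve relative error against every possible remainder of the system at once.

## 4 CASE STUDIES

The three cases below are analytical. The first verifies Assumption 1, the second shows where approximation becomes impossible, and the third allows a tolerance.

### 4.1 Case 1: Systems with a polynomial-time scheme

**Theorem 2.** *Fix $m$ and $w$. The LOLP has a deterministic FPTAS in each of the following settings:*

*(I) at most one carrier is line-limited, and the network has treewidth at most $w$;*

*(II) two carriers are line-limited, none is pooled, and the network is a tree.*

The task is to show that only polynomially many edge directions occur, although there are exponentially many states.

**Lemma 3.**

*(a) Let $U$ be a subspace. Every edge of $(\sum_jX_j)\cap U$ has direction space $\operatorname{span}(D')\cap U$ for some set $D'$ of edge directions of the $X_j$. In particular, a sum of $D$-polytopes is a $D$-polytope.*

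*(b) In the plane, an intersection of two $D$-polytopes is a $D$-polytope.*

**Proof.** For a polyhedron $P$ and $x\in P$, let $\operatorname{lin}(P,x)$ consist of the vectors $d$ such that $x\pm td\in P$ for small $t>0$. It is the direction space of the smallest face containing $x$, and

$$\operatorname{lin}(P\cap P',x)=\operatorname{lin}(P,x)\cap\operatorname{lin}(P',x).$$

Take $x$ in the relative interior of the edge. For (a), a face of a sum is a sum of faces, and the direction space of each face is spanned by its edges. For (b), if two subspaces of the plane meet in a line, one of them is that line. ∎

**Proof of Theorem 2.** We construct the data of Assumption 1 in polynomial time, with $k$ bounded in terms of $m$ and $w$. Theorem 1 then applies.

**Step 1: Individual agents.** Let $Y_i$ be the sum of the device polytopes of agent $i$, restricted to zero net injection of the local carriers. It lies in the space of the exchanged carriers.

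In Lemma 3(a), the set $D'$ may be taken linearly independent, so $|D'|\le m$. Enumerate all sets of at most $m$ vertex differences of the agent's device polytopes, over all states. This yields a polynomial-size set $D^0$ such that every realization of every $Y_i$ is a $D^0$-polytope.

The binary tree first merges the devices of each agent one at a time. For such a set $A$, use the $m$ buses that these devices touch as the interface. Then $K_A$ is a sum of device polytopes. The set $-L_A$ is the sum of the agent's remaining devices and of the polytope that the rest of the system offers at its nonlocal buses.

By Lemma 3(a), it therefore suffices to bound the edge directions for sets made of whole agents and lines. For these, each agent can be replaced by $Y_i$.

**Step 2: Setting (I).** If no carrier is line-limited, add an unused one and take the graph without edges. Compute a rooted tree decomposition of width at most $w$ with nonempty bags [19]. Assign each agent to a bag that contains it, and each line to a bag that contains both ends.

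At each bag, merge its assigned items and the sets from its children one at a time. If the bag is $J$, an interface $I$ is given by the line-limited buses of $J$ together with all pooled buses. Indeed, an agent outside $J$ occurs in only one component of the decomposition tree with this bag removed.

Write the members of $D^0$ as $(a,p)$, where $a$ is the line-limited coordinate and $p$ is the pooled part. Let $e_u$ be the unit vector of agent $u$'s line-limited bus. Edges of the summands have directions $(e_u-e_v,0)$ or $(ae_u,p)$. Let $D_I$ consist of the nonzero vectors among

$$(e_u-e_v,0),\qquad(ae_u,p),\qquad(0,a'p-ap'),\tag{9}$$

where $u,v\in J$ and $(a,p),(a',p')\in D^0$. This set has polynomial size.

We claim that, for any set $D'$ of summand directions, $\operatorname{span}(D')\cap\mathbb R^I$ is spanned by members of $D_I$. By Lemma 3(a), the claim makes $K_A$ and $L_A$ into $D_I$-polytopes. Taking $J=\{i\}$ also covers the polytope required in Step 1.

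Partition the agents into the connected components of the graph formed by the line directions in $D'$. A vector $x\in\operatorname{span}(D')\cap\mathbb R^I$ splits as $\sum_Cx_C$, where $x_C$ uses only the generators in component $C$. Each $x_C$ lies in $\mathbb R^I$, because the components have disjoint line-limited buses and all pooled buses belong to $I$. Let the agent generators in $x_C$ be $(a_ge_{u_g},p_g)$, with coefficients $\alpha_g$. Note that $(e_u-e_v,0)\in\operatorname{span}(D')$ for all $u,v\in C$.

*If $C$ contains some $u_0\in J$*, then each $(a_ge_{u_0},p_g)$ lies in $\operatorname{span}(D')$ and has the form (9). Subtract $\sum_g\alpha_g(a_ge_{u_0},p_g)$ from $x_C$. The remainder has zero pooled part and zero coordinate sum, and is supported on $C\cap J$. It is therefore a combination of the vectors $(e_u-e_{u_0},0)$ with $u\in C\cap J$.

*If $C$ misses $J$*, then $x_C=(0,\sum_g\alpha_gp_g)$ and $\sum_g\alpha_ga_g=0$. If all $a_g$ vanish, the generators already have the form (9). Otherwise choose a generator $g_0$ with $a_{g_0}\ne0$. Then

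$$x_C=\sum_g\frac{\alpha_g}{a_{g_0}}\,\big(0,\ a_{g_0}p_g-a_gp_{g_0}\big).$$

Each vector on the right lies in $\operatorname{span}(D')$ and has the form (9). This proves the claim.

**Step 3: Setting (II).** Let $D\subset\mathbb Q^2$ consist of $D^0$ and the vertex differences of all line polygons. For neighbours $i$ and $c$, let $T_{ic}$ be the set of injections that the branch through $c$ can deliver to $i$. If $F_{ic}$ is the polygon of admissible flows from $c$ to $i$, then

$$T_{ic}=F_{ic}\cap\Big(Y_c+\sum_{c'\sim c,\ c'\ne i}T_{cc'}\Big).\tag{10}$$

By Lemma 3 and induction on the size of the branch, every realization of $T_{ic}$ is a $D$-polytope.

Root the network. At each agent, merge its devices with its child branches one at a time, and then add the line to its parent. Each resulting set has the two line-limited buses of a single agent $i$ as an interface. Both $K_A$ and $-L_A$ are sums of some of the sets $Y_i$ and $T_{ic}$, so they are $D$-polytopes. The same holds for the polytope required in Step 1. ∎

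**Remark 2.** In setting (II), once $D$ and the precision parameters are shared, Algorithm 1 is a single sweep from the leaves to the root. By (10), an agent needs from each child only a weighted list of polygons.

Setting (I) also covers costs. Treat money as a pooled carrier that devices can only consume. Let $C(\omega)\in[0,\infty]$ be the least injection of money that makes $\omega$ adequate. Nonnegative convex piecewise-linear fuel costs can be represented in this way. If loads may be curtailed at unit price and nothing else is charged, then $C$ is the energy not supplied.

**Corollary 1.** *In setting (I), one can compute in time polynomial in the input size and $1/\varepsilon$ a weighted list $\lambda$ of states such that*

$$(1-\varepsilon)\Pr[C>\tau]\le\lambda(C>\tau)\le(1+\varepsilon)\Pr[C>\tau]\qquad\text{for all }\tau\ge0.$$

*If $C$ is always finite, then $\sum_\omega\lambda(\omega)C(\omega)$ approximates $\mathbb E\,C$ with relative error $\varepsilon$.*

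**Proof.** Add an isolated agent that can inject any amount of money in $[0,\tau]$. The enlarged system is inadequate exactly when $C>\tau$. Merge this agent last, and stop the algorithm just before that merge. Its edge direction does not depend on $\tau$, so neither do the sets $D_A$, the integer $B$ or the resulting list. The proof of Theorem 1 applies for each $\tau$. Integration over $\tau$ gives the last assertion. ∎

### 4.2 Case 2: Systems without a polynomial-time scheme

**Theorem 3.**

*(a) On a path with two line-limited carriers and one further carrier, either pooled or line-limited, deciding whether $\mathrm{LOLP}>0$ is NP-hard. This holds even if surplus may be discarded.*

*(b) On a ring with two line-limited carriers and no others, deciding whether $\mathrm{LOLP}>0$ is NP-hard.*

*(c) On arbitrary networks with one line-limited carrier and no others, approximating the LOLP within any constant factor is NP-hard.*

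In (a) and (b), no multiplicative approximation is therefore possible in polynomial time unless P = NP.

**Proof.** In (a) and (b), line $j$ leads from agent $j$ to agent $j+1$ and carries only the carrier $c_j$. This is electricity for even $j$ and gas for odd $j$. The flow on line $j$ is $r_j$, and the states $b_j\in\{0,1\}$ are independent and uniform.

**(a)** Take a Subset Sum instance [20] with positive integers $a_1,\dots,a_n$, total $U$ and target $t\in[0,U]$. Put $\alpha_j=a_jb_j$ and $\Lambda=2U+2t$. All flows $r_j$ are restricted to $[0,U]$, and the third carrier is pooled. The agents are as follows.

- Agent $0$ supplies up to $U$ units of $c_0$.
- Agent $j\in\{1,\dots,n\}$ has a load of $\alpha_j$ units of $c_{j-1}$. It converts any amount $u_j\in[0,U]$ of $c_{j-1}$ into the same amount of $c_j$, consuming $2\alpha_ju_j$ units of the third carrier. It also supplies up to $\Lambda\alpha_j-\alpha_j^2$ units of the third carrier.
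- Agent $n+1$ draws $r\in[0,U]$ units of $c_n$ and $q\in[0,\Lambda U]$ units of the third carrier. It requires $q+2Ur\ge\Lambda U-U^2-t^2+1$.

Every agent may discard surplus, up to a sufficiently large bound.

Let $\bar r_j=U-\sum_{l\le j}\alpha_l$. Since $r_j\le u_j\le r_{j-1}-\alpha_j$, the deficits $s_j=\bar r_j-r_j$ are nonnegative and nondecreasing. Using $\bar r_{j-1}^2-\bar r_j^2=2\alpha_j\bar r_j+\alpha_j^2$, define

$$\bar q=\sum_{j=1}^n\big(\Lambda\alpha_j-\alpha_j^2-2\alpha_j\bar r_j\big)=(U-\bar r_n)(\Lambda-U-\bar r_n)\in[0,\Lambda U].$$

Every operation of the system satisfies

$$q+2Ur\le\bar q+2U\bar r_n+2\sum_j\alpha_js_j-2Us_n\le\bar q+2U\bar r_n .$$

Equality is attained by $u_j=r_j=\bar r_j$, $r=\bar r_n$ and $q=\bar q$. Moreover,

$$\bar q+2U\bar r_n=(\bar r_n-t)^2+\Lambda U-U^2-t^2 .$$

Thus the state is inadequate exactly when $\bar r_n=t$. Since $\bar r_n$ ranges over all subset sums, $\mathrm{LOLP}>0$ exactly when the instance is solvable. Giving the third carrier lines of sufficiently large capacity proves the line-limited version.

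**(b)** Take a Subset Product instance [20] with positive integers $\rho_1,\dots,\rho_n$ and target $t\ge1$. Pad it with ones so that $n\ge3$ is odd. Arrange agents $0,\dots,n$ in a ring, and restrict flows and converter inputs to $[-M,M]$, where $M=t\prod_j\rho_j$.

Agent $j\ge1$ has a reversible converter that imposes $r_j=\rho_j^{b_j}r_{j-1}$. Agent $0$ has a converter and a unit load, and imposes $r_0=r_n/t-1$. These operating regions are segments in the plane.

With $G=\prod_j\rho_j^{b_j}$, the equations reduce to $(G-t)r_0=t$. They have no solution if $G=t$. Otherwise $|r_0|\le t$, so all limits are met. Hence $\mathrm{LOLP}>0$ exactly when the instance is solvable.

**(c)** We adapt a classical reduction for small violators of Hall's condition (see [21]). Given a graph $H$ with edge set $E$ and an integer $\kappa\ge4$, put $q=\binom\kappa2$.

Each edge becomes a consumer that has a unit load with probability $p=4^{-|E|}$ and no load otherwise. Each vertex becomes a supplier of capacity one, with one-way unit lines to its incident edges. One further supplier, of capacity $q-\kappa-1$, has such lines to all consumers.

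By Hall's theorem, a state is inadequate exactly when some nonempty set $E'$ of active loads, spanning $v$ vertices, satisfies $|E'|-v\ge q-\kappa$. If also $|E'|\le q$, then $v\le\kappa$ and $\binom v2-v\ge\binom\kappa2-\kappa$. This forces $E'$ to be a $\kappa$-clique.

Consequently, $\mathrm{LOLP}\ge p^q$ if $H$ has a $\kappa$-clique. Otherwise $\mathrm{LOLP}\le2^{|E|}p^{q+1}=2^{-|E|}p^q$. A constant-factor approximation distinguishes these cases. ∎

### 4.3 Case 3: General convex constraints with a tolerance

Parts (a) and (b) of Theorem 3 rely on numbers of exponential size. A tolerance removes this obstacle. Define the *total imbalance* and the *system capacity* by

$$V(\omega)=\min\Big\{\Big\|\sum_jx_j\Big\|_1:x_j\in X_j(\omega_j)\Big\},\qquad\Gamma=\sum_j\max_{\omega_j}\max_{x\in X_j(\omega_j)}\|x\|_1 .$$

Thus $\mathrm{LOLP}=\Pr[V>0]$.

**Theorem 4.** *Fix $m$ and $w$, allow any mix of the three kinds of carrier, and let the network have treewidth at most $w$. Given rational $\varepsilon\in(0,1)$ and $\delta>0$, one can deterministically compute a weighted list $\lambda$ of states such that, for all real $\tau$,*

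$$(1-\varepsilon)\Pr[V>\tau+\delta]\le\lambda(V>\tau)\le(1+\varepsilon)\Pr[V>\tau-\delta].$$

*The running time is polynomial in the input size, $1/\varepsilon$ and $\Gamma/\delta$.*

**Proof.** Build the binary tree as in Steps 1 and 2 of Theorem 2, now including all line-limited buses of each bag. Its interfaces have at most $k=(w+1)m$ buses.

**Step 1: Express the imbalance by two convex sets.** Fix a node $A$ with interface $I$. For $x\in\mathbb R^I$, let $V_A(x)$ be the $\ell_1$-distance from $x$ to $\sum_{j\in A}X_j$, and define $V_{A^c}$ likewise. These functions are convex and 1-Lipschitz in $\ell_1$, and

$$V=\min_{x\in\mathbb R^I}\big(V_A(x)+V_{A^c}(-x)\big).$$

The triangle inequality gives "$\le$". For equality, take $x$ to be the restriction to $I$ of an optimal total injection from $A$. This $x$ has norm at most $\Gamma$.

Inside the box $\|x\|_\infty\le\Gamma$, $0\le z\le\Gamma$, define

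$$K=\{(x,z):V_A(x)\le z\},\qquad L_\tau=\{(x,z):z+V_{A^c}(-x)\le\tau\}.$$

If $V\le\tau$, these sets meet. If they are within $\ell_\infty$-distance $2\gamma$ of each other, then $V\le\tau+2(k+1)\gamma$.

**Step 2: Round to a grid.** Put $\gamma=\delta/(2(k+1)N)$. For a convex set $P$ in the box, let $P^+$ be the convex hull of the points of the grid $\gamma\mathbb Z^{|I|+1}$ that are within $\ell_\infty$-distance $\gamma$ of $P$. Then $P\subseteq P^+$, and every point of $P^+$ is within distance $\gamma$ of $P$. By Step 1,

$$V>\tau+\delta/N\ \Longrightarrow\ K^+\cap L_\tau^+=\varnothing\ \Longrightarrow\ V>\tau .\tag{11}$$

Both rounded sets are $D$-polytopes, where $D$ consists of the nonzero integer vectors with entries at most $2\Gamma/\gamma+2$ in absolute value. This set has polynomial size. The polytope $K^+$ is computed by one linear program per grid point.

**Step 3: Compress.** Run Algorithm 1 with $K^+$ in place of $K_A$. Let $g(\tau)$ be the mass of $\{V>\tau\}$ under the product measure from the proof of Theorem 1. By (6) and (11), one compression changes $g$ into a function $g'$ with

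$$(1-\eta)\,g(\tau+\delta/N)\le g'(\tau)\le(1+\eta)\,g(\tau-\delta/N).$$

There are fewer than $N$ compressions. The rounding losses are absorbed by (8), because $\Pr[V>\tau+\delta]$ is zero or at least $p_0$. ∎

**Remark 3.** Replacing general compact convex regions by polytopes within $\ell_1$-Hausdorff distance $\delta/N$ changes $V$ by at most $\delta$. In fixed dimension, such polytopes need only polynomially many vertices in $N\Gamma/\delta$. Whenever they are available, the list computed and evaluated with them satisfies Theorem 4 for the convex system, with $2\delta$ in place of $\delta$.

**Remark 4.** The dependence on $\Gamma/\delta$ cannot be made polylogarithmic unless P = NP. A positive value of $V$ is the value of a linear program, so it is at least $2^{-\mathrm{poly}}$ in the input size. Taking $\tau=\delta$ below half this bound would decide the instances of Theorem 3(a).

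## 5 CONCLUSION

For independent polyhedral components, lossless lines and a fixed number of carriers, the LOLP has a deterministic FPTAS in two settings. These are bounded-treewidth networks with at most one line-limited carrier, and radial networks that exchange two carriers. With two line-limited carriers, adding a cycle or a third exchanged carrier makes even positivity of the LOLP NP-hard. On bounded treewidth, an imbalance tolerance restores tractability at a cost polynomial in capacity over tolerance.

Reducing the degree of the running time remains open. So does the treatment of line losses, dependent outages and 0–1 commitment decisions.
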